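\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KT}{\mathtt{KT}}
\newcommand{\SF}{\mathtt{SF}}
\DeclareMathOperator{\safe}{safe}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tur}{Tur}

\begin{document}

\title{Distributed Preference Aggregation Beyond Cyclic Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed preference aggregation, $n$ processes hold rankings of $m$ alternatives, and up to $t$ of them may crash. The correct processes must decide rankings that respect every comparison on which they are unanimous. Wood, Mendes and Pulaj used cyclic profiles to prove that, when all rankings are possible inputs, $\min\{m,n\}$ distinct decisions are unavoidable once $m$ reaches a threshold $q\approx n/t$. Their theorem gives no bound below this threshold.

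We prove stronger impossibility results on both sides of the threshold, together with algorithms. The following bounds concern deterministic algorithms on the full domain. For $m\ge q$, the optimal number of distinct decisions is $\min\{n,\,m(2m/q)^{m-q}\}^{\Theta(1)}$ in both synchronous and asynchronous systems. If a constant fraction of the processes may crash, then $(1+o(1))\ln n/\ln\ln n$ alternatives already force $n$ distinct decisions. This is asymptotically optimal, and the earlier theorem needed $n$ alternatives. For $m\ge q$ we also raise the unavoidable Kendall tau distance from about half of the diameter to a fraction $1-1/\floor{2m/q}$ of it. For $m<q$ in asynchronous systems, the optimal number of decisions is exactly $\min\{m,t+1\}$, and the optimal Kendall tau and Spearman footrule distances are $\Theta(\min\{m,t+1\}^2)$.
\end{abstract}

\section{Introduction}\label{Sec:Intro}

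A preference aggregation rule turns the rankings of several voters into a collective ranking. One of the mildest demands on such a rule is \emph{unanimity}: if everyone prefers $a$ to $b$, so does the outcome. In Arrow's theorem \cite{arrow}, unanimity causes trouble only in combination with other axioms. In a system with faults it causes trouble by itself, because a process that does not know who is faulty must respect every comparison that \emph{might} be unanimous among the correct processes.

Wood, Mendes and Pulaj \cite{WMP} made this precise through two tasks. Both require unanimity on the correct processes. In \emph{$k$-set preference aggregation} at most $k$ different rankings may be decided, and in \emph{$\epsilon$-approximate preference aggregation} the decisions must be within distance $\epsilon$ of one another. Suppose there are $n$ processes, at most $t\ge1$ crashes, and $m\ge2$ alternatives. Put $q=\ceil{n/t}$ in a synchronous system and $q=\max\{2,\ceil{n/t}-1\}$ in an asynchronous one. The main theorem of \cite{WMP} rests on the fact that, if the inputs are spread evenly over at least $q$ rotations of one ranking, then each process can be made to decide its own input. On the full domain with $m\ge q$, this rules out $k<\min\{m,n\}$, and it rules out $\epsilon<\floor{m^2/4}$ in the Kendall tau metric.

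Rotations cannot give more. A ranking has only $m$ of them, and any two are within Kendall tau distance $\floor{m^2/4}$. This leaves the optimal $k$ anywhere between $\min\{m,n\}$ and $\min\{m!,n\}$, and it leaves the range $m<q$ untouched. The authors of \cite{WMP} also ask whether topological methods yield stronger asynchronous results.

Write $k^*$, $\epsilon^*_\KT$ and $\epsilon^*_\SF$ for the best parameters that a deterministic algorithm can achieve on the full domain, where $\KT$ is the Kendall tau metric and $\SF$ is the Spearman footrule. Our contributions, collected in Theorem~\ref{Thm:main} and its corollaries, are as follows.
\begin{enumerate}
\item For $m\ge q$ we determine $\log k^*$ up to an absolute constant factor, in both synchrony models and for all $n$ and $t$:
\[
k^*=\min\bigl\{n,\ m\,(2m/q)^{m-q}\bigr\}^{\Theta(1)}.
\]
If moreover $t\ge(m/q)^m$, then $(m/(6q))^m\le k^*\le(7m/q)^m$. The earlier bound, which is linear in $m$, is thus replaced by a superexponential one when $m/q$ is large and there are enough processes.

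\item If $n/t=(\log n)^{o(1)}$, then $k^*=n$ as soon as $m\ge(1+o(1))\ln n/\ln\ln n$. No algorithm then does better than letting each process decide its own input. Asymptotically, this many alternatives are needed just for $n$ different rankings to exist.

\item For $m\ge q$ we show $\epsilon^*_\KT\ge(1-1/\floor{2m/q})\binom m2$. As $m/q\to\infty$ this is asymptotically the whole diameter, which is twice the earlier bound. In synchronous systems, an algorithm shows that the condition $m/q\to\infty$ is needed for this conclusion when $m\to\infty$.

\item For $m<q$ in asynchronous systems we show that $k^*=\min\{m,t+1\}$, and we determine $\epsilon^*_\KT$ and $\epsilon^*_\SF$ within factors of $3$ and $2$. These lower bounds are reductions from the topological impossibility of set agreement, so they give a positive answer to the question above.
\end{enumerate}

Section~\ref{Sec:Background} fixes the model and recalls the tools we use. Section~\ref{Sec:Initial} expresses unanimity through supermajority digraphs and records two statements that hold on arbitrary domains. Section~\ref{Sec:Algorithms} gives the algorithms. Section~\ref{Sec:Main} gives the impossibility results and the main theorem. Related work is discussed in Section~\ref{Sec:Related}.

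\section{Background}\label{Sec:Background}

We mostly keep the notation of \cite{WMP}. We write $[n]=\{1,\dots,n\}$, and $\log$ has base $2$.

\subsection{Preferences and Digraphs}

Let $X$ be a set of $m\ge2$ alternatives. A \emph{preference} is a complete transitive relation on $X$, and $a\succ_R b$ means that $R$ ranks $a$ strictly above $b$. The set of preferences is $P(X)$. Those without ties are called \emph{orders} and form the set $L(X)$. We list orders from best to worst, and $\rank_R(a)\in[m]$ is the position of $a$ in the order $R$. A \emph{profile} is a list of preferences, whose indices we call \emph{voters}.

For $R,S\in L(X)$, the distance $\KT(R,S)$ is the number of unordered pairs on which $R$ and $S$ differ, and $\SF(R,S)=\sum_a|\rank_R(a)-\rank_S(a)|$. The diameters of $L(X)$ in these metrics are $\binom m2$ and $\floor{m^2/2}$ \cite{DG}.

The Tur\'an number $\Tur(m,s)$ is the largest number of pairs separated by a partition of $X$ into at most $s$ parts. It is attained when the parts are as equal as possible, and
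\begin{equation}\label{Eq:turan}
\Bigl(1-\frac1s\Bigr)\binom m2\le\Tur(m,s)\le\Bigl(1-\frac1s\Bigr)\frac{m^2}2 .
\end{equation}
Paths and cycles in digraphs are always directed. The \emph{girth} is the length of a shortest cycle, and is infinite if there is none. A preference $S$ \emph{extends} a digraph $H$ on $X$ if $a\succ_S b$ for every arc $(a,b)$ of $H$.

\subsection{Set and Approximate Preference Aggregation}

Processes $p_1,\dots,p_n$ communicate over reliable channels, synchronously or asynchronously, and at most $t$ of them crash, where $1\le t<n$. As in \cite{WMP}, a process is \emph{correct} only if it never crashes. Algorithms are deterministic, and a process may keep sending messages after it decides.

\begin{definition}[The Tasks \cite{WMP}]
Let $W_I,W_O\subseteq P(X)$ be nonempty. Each $p_i$ has an input $R_i\in W_I$, and each correct $p_i$ must decide some $S_i\in W_O$. A pair $(a,b)$ is \emph{unanimous} if $a\succ_{R_i}b$ for all correct $p_i$. \emph{Unanimity} requires $a\succ_{S_i}b$ for every unanimous pair and every correct $p_i$. In addition, \emph{$k$-set preference aggregation} requires that the correct processes decide at most $k$ different preferences, and \emph{$\epsilon$-approximate preference aggregation} requires that their decisions have diameter at most $\epsilon$ in a given metric.
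\end{definition}

\begin{definition}[Optimal Parameters on the Full Domain]
Suppose $W_I$ and $W_O$ contain $L(X)$. Then $k^*$ is the least $k$ for which the first task is solvable. When $W_O=L(X)$, the numbers $\epsilon^*_\KT$ and $\epsilon^*_\SF$ are the least $\epsilon$ for which the second task is solvable in the respective metric.
\end{definition}

Our bounds hold for every such choice of domains. If each process breaks the ties in its input and decides the result, then unanimity holds. Hence
\begin{equation}\label{Eq:trivial}
k^*\le\min\{n,m!\}.
\end{equation}

\begin{definition}[Threshold]
Let $N=n-t$ if the system is asynchronous and $n>2t$, and let $N=n$ otherwise. The \emph{threshold} is $q=\ceil{N/t}$.
\end{definition}

This agrees with the value of $q$ in the introduction. We always have $q\ge2$, $(q-1)t<N\le qt$ and $n\le2N$. The condition $m\ge q$ is the one under which the full-domain results of \cite{WMP} apply. The condition $m<q$ means $n>mt$ in a synchronous system and $n>(m+1)t$ in an asynchronous one.

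\subsection{Tools}

We use the following two theorems without proof.

\begin{theorem}[Set Agreement \cite{BG,HS,SZ}; see also \cite{HKR}]\label{Thm:set}
Let $1\le k\le t<n$, and let inputs come from a fixed set of at least $k+1$ values. No asynchronous algorithm tolerating $t$ crashes ensures that every correct process decides the input of some process and that the correct processes decide at most $k$ values.
\end{theorem}

\begin{theorem}[Seymour \cite{Seymour}]\label{Thm:seymour}
Let $\nu\ge1$. Suppose that every nonnegative weighting of the cycles of a digraph, in which the cycles through each vertex weigh at most $1$ in total, has total weight at most $\nu$. Then some set of $O(\nu\log^2(2\nu))$ vertices meets every cycle.
\end{theorem}

Seymour's bound is slightly stronger, but this form suffices. The next lemma contains two standard asynchronous routines, which go back to \cite{DLPSW} and \cite{ABDPR}.

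\begin{lemma}\label{Lem:routines}
Consider an asynchronous system with $n>2t$.
\begin{enumerate}
\item \emph{(Averaging.)} Let $\eta>0$. Starting from vectors in a fixed bounded set, the correct processes can obtain vectors that lie in the convex hull of the starting vectors and are pairwise within $\eta$ in the maximum norm.
\item \emph{(Nested views.)} Every correct process can obtain a set of at least $n-t$ pairs $(j,R_j)$, called its \emph{view}, so that the views form a chain under inclusion.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) In each round, a process broadcasts its vector and replaces it by the mean of the first $n-t$ vectors that it receives for that round. Two such means differ in at most $t$ terms. So the diameter is multiplied by at most $t/(n-t)<1$ in each round, and a fixed number of rounds suffices.

(2) Each $p_j$ keeps a set, initially $\{(j,R_j)\}$, and merges into it every set that it receives. It broadcasts its set initially and after each change. Its view is the first set that it has received from $n-t$ different senders. The sets of the correct processes eventually stabilize, necessarily at a common value, so each of them obtains a view. A view contains the pairs of its $n-t$ senders. Any two views share a sender, and the sets broadcast by one sender form a chain.
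\end{proof}

\section{Initial Observations}\label{Sec:Initial}

In this section the domains $W_I$ and $W_O$ are arbitrary. We first restate the safe areas of \cite{WMP} in terms of digraphs.

\begin{definition}[Supermajority Digraph and Safe Area]
Let $\bfR$ be a profile. Voter $i$ \emph{supports} a pair $(a,b)$ of distinct alternatives if $a\succ_{R_i}b$, and \emph{opposes} it otherwise. The digraph $G(\bfR)$ on $X$ has as arcs the pairs with at most $t$ opponents. The \emph{safe area} $\safe_i(\bfR)$ consists of the $S\in W_O$ that extend the subgraph of arcs supported by $i$. A \emph{safe selection} is a choice of $S_i\in\safe_i(\bfR)$ for every voter $i$.
\end{definition}

The following fact about supermajorities is classical; see \cite{Greenberg}.

\begin{lemma}\label{Lem:girth}
If $\bfR$ has at least $N$ voters, then $G(\bfR)$ has girth at least $q$.
\end{lemma}
\begin{proof}
By transitivity, each voter opposes some arc of each cycle. A cycle of length $\ell$ therefore satisfies $\ell t\ge N$.
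\end{proof}

The next lemma is the indistinguishability argument of \cite{WMP}.

\begin{lemma}\label{Lem:selection}
Let $n'\in\{N,n\}$ and $\bfR\in W_I^{n'}$. Every algorithm satisfying unanimity has an execution in which $p_1,\dots,p_{n'}$ are correct and their decisions form a safe selection for $\bfR$.
\end{lemma}
\begin{proof}
Run $p_1,\dots,p_{n'}$ without failures on the inputs $\bfR$, and let any other processes crash initially. Take a finite prefix in which each $p_i$ with $i\le n'$ has decided some $S_i$. Let $(a,b)$ be an arc of $G(\bfR)$ supported by $i$. If $n'<n$, then the system is asynchronous, and we may regard the silent processes as slow correct processes with input $R_i$. Extend the prefix by crashing exactly the opponents of $(a,b)$. This execution has at most $t$ crashes, $p_i$ is correct in it, and $(a,b)$ is unanimous. Hence $a\succ_{S_i}b$.
\end{proof}

In particular, $k$ voters with pairwise disjoint safe areas force $k$ distinct decisions. We will often use the following consequence of transitivity: if $(a_1,a_2),\dots,(a_{\ell-1},a_\ell)$ are arcs supported by $i$, then all members of $\safe_i(\bfR)$ rank $a_1\succ\dots\succ a_\ell$.

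In synchronous systems, safe selections are the only obstruction.

\begin{proposition}[Synchronous Criterion]\label{Prop:sync}
In a synchronous system, $k$-set preference aggregation is solvable if and only if every $\bfR\in W_I^n$ has a safe selection with at most $k$ values. For any metric, $\epsilon$-approximate preference aggregation is solvable if and only if every $\bfR\in W_I^n$ has a safe selection of diameter at most $\epsilon$.
\end{proposition}
\begin{proof}
Necessity is Lemma~\ref{Lem:selection}. For sufficiency, fix a suitable selection for each profile. For $t+1$ rounds, every process broadcasts all pairs $(j,R_j)$ that it knows. Some round has no crash, so the correct processes finish with the same set of pairs, and this set includes their own. They complete it to a common profile $\bfR'$ with a fixed default input, and $p_i$ decides the $i$th entry of the selection for $\bfR'$. Only faulty processes oppose a unanimous pair in $\bfR'$. Such a pair is thus an arc of $G(\bfR')$ supported by every correct voter, and the decisions respect it.
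\end{proof}

Asynchronous systems have a second obstruction. A \emph{$j$-cyclic list} in the sense of \cite{WMP} consists of orders $R^u$, $u\in\Z_j$, where $R^u$ lists $X_u,X_{u+1},\dots,X_{u-1}$ for a fixed partition of $X$ into $j$ nonempty, internally ordered blocks. The set agreement part of the main theorem of \cite{WMP} assumes $j>k$ and $j\ge q$. For $k\le t$, the second assumption is unnecessary in asynchronous systems.

\begin{proposition}[Short Cyclic Lists]\label{Prop:short}
If $W_I$ contains a $j$-cyclic list and $1\le k<\min\{j,t+1\}$, then $k$-set preference aggregation is unsolvable in an asynchronous system.
\end{proposition}
\begin{proof}
Suppose an algorithm exists, and pick $a_v\in X_v$ for each $v\in\Z_j$. A process with value $u\in\Z_j$ runs the algorithm on $R^u$ and obtains a preference $S$. It decides the first $v$ for which $a_{v-1}\succ_S a_v$ fails; such a $v$ exists by transitivity. The correct processes decide at most $k$ values. If $v$ is nobody's value, then $(a_{v-1},a_v)$ is unanimous, so no correct process decides $v$. This contradicts Theorem~\ref{Thm:set}.
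\end{proof}

\section{Algorithms for Set and Approximate Preference Aggregation}\label{Sec:Algorithms}

From now on we work on the full domain.

\subsection{At and Above the Threshold}

\begin{definition}[Cover]
A \emph{cover} of a digraph $G$ on $X$ is a set of orders such that every acyclic subgraph of $G$ is extended by one of them.
\end{definition}

\begin{lemma}\label{Lem:cover}
Let $G$ be a digraph on $X$ of girth at least $q$, and let $r=m-q\ge0$.
\begin{enumerate}
\item $G$ has a cover of size at most $\ceil{m/(q-1)}^m$.
\item If $3r<q$, then $G$ has a cover of size at most $m4^r$.
\item $G$ has a cover of Kendall tau diameter at most $\Tur(m,s)$, where $s=O\bigl(\frac mq\log^2\frac{2m}q\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Throughout, $H$ is an acyclic subgraph of $G$.

(1) Every set of fewer than $q$ vertices induces an acyclic subgraph of $G$. Fix a topological order for each such set. Take an order extending $H$, cut it into $\ceil{m/(q-1)}$ intervals of size at most $q-1$, and rearrange each interval into its fixed order. The result still extends $H$. It is determined by the map that sends each alternative to the index of its interval.

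(2) We may assume that $G$ has a cycle. Since $2q>m$, any two cycles meet, so all cycles lie in one strong component $Y$. After fixing a topological order of the strong components, it suffices to cover $G[Y]$.

We first find a vertex that lies on all cycles. (Digraphs of such large girth have been studied before \cite{Allender}; we give a direct argument.) For $v\in Y$, let $D_j(v)$ be the layer of vertices of $Y$ at distance $j$ from $v$. Every in-neighbor of $v$ in $Y$ is at distance at least $q-1$. Hence $D_0(v),\dots,D_{q-1}(v)$ are nonempty, and at most $r$ of them have more than one element. Since $q-2r>r$, we have $D_j(v)=\{z\}$ for some $j$ with $r\le j<q-r$. An arc increases the distance from $v$ by at most one, so a cycle avoiding $z$ lies entirely in layers below $j$ or entirely in layers above $j$. These two regions have at most $m-(q-j)<q$ and $m-(j+1)<q$ vertices. So every cycle contains $z$.

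Every cycle now contains $z$ and an in-neighbor of $z$, and therefore meets each of $D_0(z),\dots,D_{q-1}(z)$. At least $q-r$ of these layers are singletons. The set $Z$ of vertices that lie on all cycles thus satisfies $|Y\setminus Z|\le2r$.

Let $\pi$ list $z$ and then a topological order of $G[Y]-z$. Let $A$ be the set of $y\in Y\setminus\{z\}$ from which $H$ has a path to $z$. List $A$ and then $Y\setminus A$, each according to $\pi$. We claim that this extends $H[Y]$. An arc of $H[Y]$ into $z$ starts in $A$, so it is respected. Any other arc $(x,y)$ goes forward in $\pi$, and could be violated only if $x\notin A$ and $y\in A$. That would force $x=z$ and give a cycle in $H$.

It remains to count the sets $A$. Let $y\in A\cap Z$, and let $y'\in Z$ come after $y$ in $\pi$. Follow a path of $G$ from $z$ to $y$, and then a path of $H$ from $y$ to $z$. All arcs but the last go forward in $\pi$, so this is a cycle. It contains $y'$, necessarily on the second path, and so $y'\in A$. Thus $A\cap Z$ is a final segment of $Z\setminus\{z\}$ under $\pi$. There are at most $m$ choices for $A\cap Z$ and at most $2^{2r}$ for $A\setminus Z$.

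(3) Each cycle has at least $q$ vertices, so Theorem~\ref{Thm:seymour} applies with $\nu=m/q$. It gives a set $F$ of $\tau=O(\frac mq\log^2\frac{2m}q)$ vertices meeting every cycle. Let $\pi$ list $F$ and then a topological order of $G-F$. Take an order extending $H$ and cut it just before each element of $F$. This gives intervals numbered $0,\dots,\tau$, of which the first may be empty. Rearrange each interval according to $\pi$. The elements of $F$ stay in place, so the result extends $H$. The orders obtained in this way form a cover.

Take two of them, and let $i(a)$ and $j(a)$ be the numbers of the intervals containing $a$ in the first and the second. Suppose $i(a)-j(a)=i(b)-j(b)$. If $i(a)=i(b)$, then both orders compare $a$ and $b$ as $\pi$ does. If $i(a)<i(b)$, then $j(a)<j(b)$, and both put $a$ first. So the two orders differ only on pairs separated by the function $i-j$, which takes at most $2\tau+1$ values.
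\end{proof}

\begin{lemma}\label{Lem:cover-alg}
Suppose that every digraph on $X$ of girth at least $q$ has a cover of size at most $M$. Then $k^*\le M$ in a synchronous system, and $k^*\le m^2M$ in an asynchronous system with $n>2t$. If every such digraph has a cover of Kendall tau diameter at most $\epsilon$, then $\epsilon^*_\KT\le\epsilon$ in a synchronous system.
\end{lemma}
\begin{proof}
The arcs supported by one voter form an acyclic subgraph, so a cover of $G(\bfR)$ meets every safe area. The synchronous statements follow from Lemma~\ref{Lem:girth} and Proposition~\ref{Prop:sync}.

In the asynchronous case, fix a cover for each digraph. Each process obtains a view $V$ by Lemma~\ref{Lem:routines}(2), and we regard $V$ as a profile. The digraph $G(V)$ has girth at least $q$ and contains all unanimous pairs. The process decides a member of the cover of $G(V)$ that extends the arcs supported by its own input. A larger view gives a subgraph of the digraph of a smaller view. So the digraphs in one execution form a chain, and there are at most $m(m-1)+1\le m^2$ of them.
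\end{proof}

\subsection{Below the Threshold}

Put $\mu=\min\{m,t+1\}$.

\begin{lemma}\label{Lem:below-alg}
If the system is asynchronous and $m<q$, then $k^*\le\mu$, $\epsilon^*_\KT\le\binom\mu2$ and $\epsilon^*_\SF\le\floor{\mu^2/2}$.
\end{lemma}
\begin{proof}
Here $n>(m+1)t$ and $N=n-t$. All our algorithms begin as follows. Every process broadcasts its input and collects $n-t$ inputs. Their supermajority digraph contains all unanimous pairs, and it is acyclic by Lemma~\ref{Lem:girth}. The process computes an order extending it. Then, as in Chaudhuri's algorithm \cite{Chaudhuri}, $p_1,\dots,p_{t+1}$ broadcast their orders, and each process adopts the first one that it receives. At most $t+1$ orders are adopted, and each respects all unanimous pairs. Hence $k^*\le t+1$.

Below, \emph{sorting} $x\in\R^X$ means listing $X$ by increasing coordinate, with ties broken by a fixed order.

\emph{At most $m$ decisions.} A process that adopted $T$ starts from the vector $2\rank_T$ and runs averaging with $\eta=1/(3m)$. It then subtracts the coordinate of a fixed alternative $a_0$ from all coordinates. The resulting vectors $x$ are at distance less than $1/m$ from one another, and $x(b)-x(a)\ge2$ for each unanimous pair $(a,b)$.

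We round with shifted grids, a standard device related to the secluded partitions of \cite{rounding}. A real number is at distance less than $1/(2m)$ from at most one of the sets $\Z+j/m$, $0\le j<m$. So for some $j$, all $m-1$ coordinates other than $x(a_0)$ are at distance at least $1/(2m)$ from $\Z+j/m$. The process takes the least such $j$, rounds these coordinates down to $\Z+j/m$, and decides by sorting. Each coordinate moves by less than $1$, so unanimity holds. Two processes with the same $j$ obtain the same rounded vector, since two coordinates on opposite sides of a grid point would differ by at least $1/m$. Hence $k^*\le m$.

\emph{Close decisions.} If $\mu=m$, the claimed bounds are the diameters of $L(X)$. Assume then that $t+1\le m-1$. For every order $T$, choose a vector $y_T$ in the open cone $\{y:\ y(a)<y(b)\text{ whenever }a\succ_Tb\}$. We require that
\[
\det\bigl(y_{T_j}(a_i)-y_{T_j}(b_i)\bigr)_{0\le i,j\le t}\ne0
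\]
for all distinct orders $T_0,\dots,T_t$ and all forests on $X$ with $t+1$ edges $\{a_i,b_i\}$. The functionals $y(a_i)-y(b_i)$ of a forest are linearly independent, so each determinant is a nonzero polynomial in the coordinates of the $y_T$. Finitely many nonzero polynomials have a common nonvanishing point in any nonempty open set, so the choice is possible.

Let $P$ be the union of the convex hulls of all sets of $t+1$ of these vectors. For $x\in P$, consider the $m-1$ gaps between consecutive sorted coordinates. If $t+1$ gaps were zero, the corresponding pairs would form a forest, and the convex coefficients of $x$ would lie in the kernel of one of the matrices above. So the $(t+1)$st smallest gap is positive on $P$. It is a continuous function on a compact set, and is therefore at least $3\eta$ for some fixed $\eta>0$.

A process that adopted $T$ runs averaging from $y_T$ with this $\eta$, and decides by sorting. Unanimity holds because strict inequalities survive convex combinations. Let $x\in P$ be the final vector of one correct process, and cut its sorted list at all gaps of size at least $3\eta$. The sizes $b_1,b_2,\dots$ of the resulting blocks satisfy $\sum_j(b_j-1)\le t$. Every other final vector is within $\eta$ of $x$, so all decisions list these blocks in the same sequence. Two decisions are thus within $\sum_j\binom{b_j}2$ in $\KT$ and within $\sum_j\floor{b_j^2/2}$ in $\SF$. The functions $e\mapsto\binom{e+1}2$ and $e\mapsto\floor{(e+1)^2/2}$ on the nonnegative integers vanish at $0$ and have nonnegative, nondecreasing increments. They are therefore increasing and superadditive, and the two sums are at most $\binom{t+1}2$ and $\floor{(t+1)^2/2}$.
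\end{proof}

\section{Arrovian Impossibilities Beyond Cyclic Profiles}\label{Sec:Main}

We construct profiles that force many decisions, then prove two lower bounds on distances, and finally assemble the main theorem. Unless a model is named, the statements hold in both.

\subsection{Forcing Many Decisions}

Our first profile shows that every alternative beyond the threshold can supply one more binary choice.

\begin{lemma}\label{Lem:split}
If $r=m-q\ge0$, then $k^*\ge q-2+\min\{N,\,2t,\,2^{r+1}\}$.
\end{lemma}
\begin{proof}
Write $X=\{c_1,\dots,c_{q-1}\}\cup B$ with $|B|=r+1$, and order all subsets of $B$ by one fixed order. For $A\subseteq B$ and $1\le j\le q-2$, define
\[
R_A:\ A,\ c_1,\dots,c_{q-1},\ B\setminus A,
\qquad\qquad
R^j:\ c_{j+1},\dots,c_{q-1},\ B,\ c_1,\dots,c_j .
\]
For $v\in B$, let $C_v$ be the cycle $v\to c_1\to\dots\to c_{q-1}\to v$. Each of these orders opposes exactly one arc of $C_v$. For $R^j$ it is $(c_j,c_{j+1})$. For $R_A$ it is $(c_{q-1},v)$ if $v\in A$, and $(v,c_1)$ otherwise.

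Let $u=\min\{N,2t\}$. List the subsets of $B$ in complementary pairs, repeat this list as often as needed, and give $u$ voters the orders $R_A$ for its first $u$ entries. Each $v\in B$ belongs to at most $\ceil{u/2}\le t$ of these entries and is missing from at most $t$. If $q=2$, then $u=N$. If $q\ge3$, then $q-2\le N-u\le(q-2)t$, and we give each $R^j$ to between $1$ and $t$ of the remaining voters.

Every $C_v$ now lies in the supermajority digraph. Two voters with different orders oppose different arcs of some $C_v$, so each arc of that cycle is supported by one of them. No preference extends a cycle, so their safe areas are disjoint. The profile contains $q-2+\min\{u,2^{r+1}\}$ different orders, and Lemma~\ref{Lem:selection} completes the proof.
\end{proof}

For example, in a synchronous system with $n=3t$, $t\ge128$ and $m=10$, this gives $k^*\ge257$, whereas cyclic profiles give $k^*\ge10$. When $m$ is much larger than $q$, we can do better by going around a cycle many times.

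\begin{lemma}\label{Lem:robin}
We have $k^*\ge\min\{\floor{t/2},\ m!/(2q)^m\}$.
\end{lemma}
\begin{proof}
Identify $X$ with $[m]$, and let $X_c$, $c\in\Z_{2q}$, be its residue classes. Call an order \emph{periodic} if $\rank(a)\equiv a\pmod{2q}$ for all $a$. By the multinomial theorem, the number of periodic orders is $\prod_c|X_c|!\ge m!/(2q)^m$.

Give distinct periodic orders to as many voters as possible, up to $\floor{t/2}$. Spread the rest of the $N$ voters evenly over $2q$ orders $T_c$, where $T_c$ lists $X_c,X_{c+1},\dots,X_{c-1}$. Each index $c$ receives at most $\ceil{N/(2q)}\le\ceil{t/2}$ voters. A pair in $X_{c-1}\times X_c$ is supported by $T_{c'}$ for all $c'\ne c$, so it has at most $\floor{t/2}+\ceil{t/2}=t$ opponents. All consecutive pairs of a periodic order have this form. Each voter who was given a periodic order therefore has that order as its only safe decision, and Lemma~\ref{Lem:selection} applies.
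\end{proof}

Most voters in this profile serve only to create the supermajorities. To force $n$ different decisions, every voter must help to create the supermajorities that constrain the others. We arrange this by letting different groups go around different cycles, each of which the other groups rank almost in increasing order. Squares make this possible: $(h-g)^2$ vanishes for $h=g$ and is positive for all other $h$.

\begin{lemma}\label{Lem:squares}
Let $Q=\ceil{4n/t}$. Then $k^*\ge\min\{n,\ m!/(2Q^9)^m\}$.
\end{lemma}
\begin{proof}
We construct a profile with $n$ voters and apply Lemma~\ref{Lem:selection}. Let $K=Q^9$. The claim is trivial unless $m>2K$, so assume this. If $n<Q^2$, then $n<m$, and we give the voters distinct rotations of one order. Every consecutive pair of a voter has at most one opponent, so $k^*=n$. Assume from now on that $n\ge Q^2$.

\emph{Types and lines.} A \emph{type} is a formal polynomial $f(z)$ of degree at most two with coefficients in $\Z_{Q^3}$. There are $K$ types. Let $s=\floor{m/K}$, and choose disjoint sets $X_f\subseteq X$ of size $s$, one for each type. All voters rank the leftover alternatives last. For $g\in\{0,\dots,Q-1\}$, let $\sigma_g=(z-g)^2$. A \emph{$g$-line} is a set of types of the form $\{f+j\sigma_g:j\in\Z_{Q^3}\}$. Since $\sigma_g$ is monic, each $g$-line has $Q^3$ elements. For fixed $g$, the $g$-lines partition the types, and the value $f(g)$ is constant on each of them.

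\emph{The profile.} Divide the voters evenly into $Q^2$ teams $(g,c)$ with $g,c\in\{0,\dots,Q-1\}$. Each team has at most $\ceil{n/Q^2}\le2n/Q^2$ members. For team $(g,c)$, define the \emph{height} of a type by
\[
H_{g,c}(f)=\bigl(f(g)+cQ^2\bigr)\bmod Q^3\ \in\{0,\dots,Q^3-1\}.
\]
It is constant on $g$-lines. A \emph{pattern} is a choice of a linear order on each $X_f$. Give every voter a pattern, using $\min\{n,(s!)^K\}$ different patterns in total.

A voter in team $(g,c)$ ranks the alternatives one $g$-line at a time, taking the lines in order of nondecreasing height. Within a line, it starts at some type $f$ and runs through $f,f+\sigma_g,f+2\sigma_g,\dots$, going around the line $s$ times. On its $j$th visit to a type, it lists the $j$th alternative of that type according to its pattern.

\emph{The arcs.} We claim that every pair in $X_f\times X_{f+\sigma_g}$ has at most $t$ opponents. Consider a team $(h,c)$ with $h\ne g$. Then
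\[
H_{h,c}(f+\sigma_g)\equiv H_{h,c}(f)+(h-g)^2\pmod{Q^3},
\qquad 1\le(h-g)^2<Q^2 .
\]
If $H_{h,c}(f)<Q^3-Q^2$, then the height strictly increases from $f$ to $f+\sigma_g$, and the whole team supports the pair. For fixed $h$ and $f$, this inequality fails for exactly one $c$. The opponents thus belong to the $Q$ teams $(g,\cdot)$ and to $Q-1$ further teams. They number at most $2Q\cdot2n/Q^2\le t$, as claimed.

Within each of a voter's lines, all consecutive pairs are therefore arcs that it supports. So every member of its safe area agrees with its input on the alternatives of each line, and in particular on each $X_f$. Voters with different patterns thus have disjoint safe areas, and $k^*\ge\min\{n,(s!)^K\}$.

Finally, write $m$ as a sum of $K$ integers $m_i\in\{s,s+1\}$. Using the multinomial theorem and $m_i\le2^{m_i}$, we get $m!\le K^m\prod_i m_i!\le K^m(s!)^K\prod_i m_i\le(2K)^m(s!)^K$.
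\end{proof}

\subsection{Forcing Distant Decisions}

\begin{lemma}\label{Lem:kendall}
If $m\ge q$, then $\epsilon^*_\KT\ge\Tur(m,\floor{2m/q})$.
\end{lemma}
\begin{proof}
Let $s=\floor{2m/q}\ge2$ and $h=\floor{q/2}$. Partition $X$ into blocks $B_1,\dots,B_s$ whose sizes are as equal as possible. Since $m\ge sq/2$, all blocks have size at least $h$, and at least half of them have size at least $q-h$. Number them so that every even-numbered block has size at least $q-h$. Fix an order inside each block. Let $R$ list $B_1,\dots,B_s$, and let $R'$ list $B_s,\dots,B_1$. Then $\KT(R,R')=\Tur(m,s)$.

Label the alternatives so that labels are nondecreasing along each block, an odd-numbered block uses exactly the labels $0,\dots,h-1$, and an even-numbered block uses exactly $h,\dots,q-1$. For $c\in\Z_q$, let $T_c$ list the alternatives with labels $c,c+1,\dots,c-1$ in turn, breaking ties by $R$. Give $R$ and $R'$ to one voter each. Distribute the other $N-2\le qt-2$ voters over the $T_c$ so that $T_0$ and $T_h$ receive at most $t-1$ each, and every other $T_c$ receives at most $t$.

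Let $(a,b)$ be a consecutive pair of $R$ or of $R'$. Suppose first that it lies within a block, so that both $R$ and $R'$ support it. If its labels are equal, nobody opposes it. If they are $c-1$ and $c$, only the voters assigned to $T_c$ oppose it. Suppose next that the pair joins two blocks. Then its labels are $c-1$ and $c$ modulo $q$, with $c\in\{0,h\}$. It is opposed by one of the first two voters and by at most $t-1$ others. In every case $(a,b)$ is an arc. The first two voters thus have safe areas $\{R\}$ and $\{R'\}$, and Lemma~\ref{Lem:selection} applies.
\end{proof}

Below the threshold, the safe areas of a profile always have a common member, so a different argument is needed. We show that an asynchronous algorithm must sometimes produce decisions in which $\mu$ alternatives have the same weighted average rank.

\begin{lemma}\label{Lem:balanced}
If the system is asynchronous and $n>2t$, then $\epsilon^*_\KT\ge(\mu^2-1)/6$ and $\epsilon^*_\SF\ge\floor{\mu^2/4}$.
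\end{lemma}
\begin{proof}
Let $\mathcal A$ be an algorithm with outputs in $L(X)$ that satisfies unanimity. Choose distinct alternatives $a_v$, $v\in\Z_\mu$. Let $L'$ be the set of orders that put these alternatives on top and list the others in one fixed way. Let $R^u\in L'$ begin with $a_u,a_{u+1},\dots,a_{u-1}$. We use only the inputs $R^u$. By unanimity, all decisions in failure-free executions then lie in $L'$. For $S\in L'$, put $x_S=(\rank_S(a_v))_{v\in\Z_\mu}$. Call $O\subseteq L'$ \emph{balanced} if the convex hull of $\{x_S:S\in O\}$ contains the vector with all coordinates equal to $(\mu+1)/2$.

\emph{Some failure-free execution has a balanced set of decisions.} Suppose not. Define $\delta_v(x)=x_{v-1}-x_v$, so that $\sum_v\delta_v(x)=0$. All $x_S$ have coordinate sum $\mu(\mu+1)/2$. On the hull of an unbalanced set, the $\delta_v$ therefore never all vanish, and $\min_v\delta_v<0$. There are finitely many such hulls and they are compact. So there is a $\gamma>0$ with $\min_v\delta_v\le-\gamma$ on all of them.

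We now solve set agreement on $\Z_\mu$. A process with value $u$ runs $\mathcal A$ on $R^u$ and obtains $S$. While continuing to take part in $\mathcal A$, it runs averaging from $x_S$ with $\eta=\gamma/3$ and obtains $x$. It decides the first $v$ with $\delta_v(x)\ge0$.

Fix an execution, and let $O$ be the set of all orders obtained from $\mathcal A$, including those obtained by processes that later crash. A finite prefix containing these decisions extends to a failure-free execution with the same inputs, since crashed processes can be regarded as slow. Hence $O$ is unbalanced, and its members respect every pair supported by all $n$ inputs. If $v$ is nobody's value, then $(a_{v-1},a_v)$ is such a pair. In that case $\delta_v<0$ on the hull of $O$, and $v$ is not decided. Next, take the final vector $x$ of one correct process, and a $v$ with $\delta_v(x)\le-\gamma$. Every other final vector $x'$ has $\delta_v(x')\le-\gamma+2\eta<0$, so this $v$ is not decided. Thus at most $\mu-1\le t$ of the $\mu$ values are decided, and all decided values are inputs. This contradicts Theorem~\ref{Thm:set}.

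\emph{A balanced set has large diameter.} Let $O$ be balanced, with convex coefficients $\lambda_S$, and fix $R\in O$. Rename the top $\mu$ alternatives $1,\dots,\mu$ according to their ranks in $R$. By the triangle inequality,
\[
\sum_S\lambda_S\,\SF(R,S)\ge\sum_{i=1}^\mu\Bigl|i-\frac{\mu+1}2\Bigr|=\floor{\frac{\mu^2}4}.
\]
For $\KT$ we use a form of Daniels' inequality \cite{Daniels}, which we derive here. Fix $S$. For $i<j$, let $I_{ij}=1$ if $j\succ_Si$, and $I_{ij}=0$ otherwise. Transitivity gives $I_{ij}+I_{j\ell}-I_{i\ell}\ge0$ for $i<j<\ell$. Summing over all triples gives $\sum_{i<j}(\mu-2(j-i))I_{ij}\ge0$. Also $i-\rank_S(i)=\sum_{h<i}I_{hi}-\sum_{j>i}I_{ij}$. Therefore
\[
\mu\,\KT(R,S)\ge2\sum_{i<j}(j-i)I_{ij}=2\sum_{i=1}^\mu i\,\bigl(i-\rank_S(i)\bigr).
\]
Averaging with the weights $\lambda_S$ gives
\[
\sum_S\lambda_S\,\KT(R,S)\ge\frac2\mu\sum_{i=1}^\mu i\Bigl(i-\frac{\mu+1}2\Bigr)=\frac{\mu^2-1}6 .
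\]
In each metric, some $S\in O$ is at least as far from $R$ as the average.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}[Main]\label{Thm:main}
Let $1\le t<n$ and $m\ge2$, and consider deterministic algorithms on the full domain. The following hold in both synchrony models unless one is named.
\begin{enumerate}
\item If $m\ge q$ and $\kappa=\min\{n,\ m(2m/q)^{m-q}\}$, then $\kappa^{1/9}\le k^*\le\kappa^8$ and
\[
\min\Bigl\{\frac t3,\ \Bigl(\frac m{6q}\Bigr)^m\Bigr\}\le k^*\le\min\Bigl\{n,\ \Bigl(\frac{7m}q\Bigr)^m\Bigr\}.
\]
\item With $Q=\ceil{4n/t}$, we have $\min\{n,\ m!/(2Q^9)^m\}\le k^*\le\min\{n,\ m!\}$.
\item If $m\ge q$, then $\epsilon^*_\KT\ge\Tur(m,\floor{2m/q})$. If in addition the system is synchronous, then $\epsilon^*_\KT\le\Tur(m,s)$ for some $s=O\bigl(\frac mq\log^2\frac{2m}q\bigr)$.
\item If $m<q$ and the system is synchronous, then $k^*=1$ and $\epsilon^*_\KT=\epsilon^*_\SF=0$. If $m<q$ and the system is asynchronous, then with $\mu=\min\{m,t+1\}$,
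\[
k^*=\mu,\qquad
\frac{\mu^2-1}6\le\epsilon^*_\KT\le\binom\mu2,\qquad
\floor{\frac{\mu^2}4}\le\epsilon^*_\SF\le\floor{\frac{\mu^2}2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $r=m-q$ and $E=m(2m/q)^r$. Since $\ceil{m/(q-1)}\le3m/q$, Lemmas~\ref{Lem:cover} and~\ref{Lem:cover-alg} give
\[
k^*\le m^2(3m/q)^m,\qquad\text{and}\qquad k^*\le m^34^r\ \text{ if }3r<q .
\]
Those lemmas omit asynchronous systems with $n\le2t$. There $q=2$, the condition $3r<q$ means $m=2$, and both inequalities follow from \eqref{Eq:trivial}. As $m^2\le(7/3)^m$, we obtain $k^*\le(7m/q)^m$. If $3r<q$, then $k^*\le m^34^r\le E^3$. Otherwise $m\le4r$, and $3m/q\le(2m/q)^2$ gives $k^*\le m^2(2m/q)^{8r}\le E^8$. Together with $k^*\le n$, this proves both upper bounds.

Since $m!\ge(m/3)^m$, Lemma~\ref{Lem:robin} gives $k^*\ge\min\{t/3,(m/(6q))^m\}$ for $t\ge2$. For $t=1$ this inequality is trivial. Since $N>t$, Lemma~\ref{Lem:split} gives $k^*\ge q\ge2$ and $k^*\ge\min\{t,2^r\}$. If $k^*\ge t/3$, then
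\[
n\le2qt\le6(k^*)^2\le(k^*)^5 .
\]
If $k^*<t/3$, then $k^*\ge2^r$ and $k^*\ge(m/(6q))^m$. In this case $m\le q2^r\le(k^*)^2$. Moreover $(2m/q)^r\le(k^*)^7$, because the left side is at most $2^{7r}$ when $m\le64q$ and at most $(m/(6q))^{7m}$ when $m>64q$. So $E\le(k^*)^9$. In both cases $\kappa\le(k^*)^9$.

(2) Combine Lemma~\ref{Lem:squares} with \eqref{Eq:trivial}.

(3) The lower bound is Lemma~\ref{Lem:kendall}. The upper bound follows from Lemmas~\ref{Lem:cover}(3) and~\ref{Lem:cover-alg}.

(4) In a synchronous system, each $G(\bfR)$ is acyclic by Lemma~\ref{Lem:girth}. An order extending it lies in every safe area, and Proposition~\ref{Prop:sync} applies. In an asynchronous system, the upper bounds are Lemma~\ref{Lem:below-alg}. The rotations of one order form an $m$-cyclic list, so Proposition~\ref{Prop:short} gives $k^*\ge\mu$. Since $n>(m+1)t>2t$, Lemma~\ref{Lem:balanced} gives the remaining bounds.
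\end{proof}

The first corollary locates the point from which communication no longer reduces the worst-case number of decisions.

\begin{corollary}[$k$-Set Impossibility for All $k<n$]\label{Cor:all}
Let $n\to\infty$ with $n/t=(\log n)^{o(1)}$, and fix $\alpha>0$. For all large $n$, in both synchrony models and on the full domain, $(n-1)$-set preference aggregation is unsolvable if $m\ge(1+\alpha)\ln n/\ln\ln n$ and solvable if $m\le\ln n/\ln\ln n$.
\end{corollary}
\begin{proof}
We have $\ln Q=o(\ln\ln n)$. In the first case,
\[
\ln\frac{m!}{(2Q^9)^m}\ge m\ln\frac m{6Q^9}\ge(1-o(1))\,m\ln\ln n\ge\ln n .
\]
In the second case, $m!\le m^m<n$. Apply Theorem~\ref{Thm:main}(2).
\end{proof}

For $m\ge q$, it is shown in \cite{WMP} that $\epsilon^*_\SF$ equals the whole footrule diameter. The second corollary gives the corresponding picture for the Kendall tau metric.

\begin{corollary}[$\epsilon$-Approximate Kendall Tau]\label{Cor:kendall}
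Let $m\ge q$. Then $\epsilon^*_\KT\ge(1-1/\floor{2m/q})\binom m2$, and $\epsilon^*_\KT=\binom m2$ if $q=2$. In synchronous systems with $m\to\infty$, we have $\epsilon^*_\KT=(1-o(1))\binom m2$ if and only if $m/q\to\infty$.
\end{corollary}
\begin{proof}
The first two claims follow from Theorem~\ref{Thm:main}(3), \eqref{Eq:turan} and $\Tur(m,m)=\binom m2$. The first claim also gives the ``if'' direction. If $m/q$ is bounded along a subsequence, then so is the number $s$ in Theorem~\ref{Thm:main}(3). By \eqref{Eq:turan}, the ratio $\epsilon^*_\KT/\binom m2$ is then eventually bounded away from $1$ on that subsequence.
\end{proof}

In a synchronous system with $m=q$, Lemmas~\ref{Lem:cover}(2) and~\ref{Lem:cover-alg} give $k^*\le m$. So cyclic profiles give the exact value of $k^*$ at the threshold itself, and our gains in Theorem~\ref{Thm:main}(1) come from the alternatives beyond it.

\section{Related Work}\label{Sec:Related}

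The closest work is that of Wood, Mendes and Pulaj \cite{WMP}. The two tasks, the safe areas of individual processes, the argument of Lemma~\ref{Lem:selection}, and the use of a single parameter to treat both synchrony models are theirs. Safe areas originate in multidimensional approximate agreement \cite{MHVG}.

Melnyk, Wang and Wattenhofer \cite{MWW} had earlier studied the same validity condition, under the name Pareto validity, for exact synchronous Byzantine consensus. Their protocol is also built on supermajority pairs. The arXiv version of their paper states resilience $t<n/3$ without restricting $m$, but its acyclicity lemma treats only cycles of length three; by \cite{WMP}, consensus requires $n>mt$. Given the classical acyclicity threshold for supermajorities \cite{Greenberg}, we regard the synchronous half of Theorem~\ref{Thm:main}(4) as folklore.

Unanimity is a form of convex validity. Nowak and Rybicki \cite{NR} prove Byzantine resilience bounds for abstract convexity spaces. One of them states that, in a convex geometry with Helly number $\omega$, an asynchronous algorithm cannot guarantee fewer than $\omega$ outputs when $n\le(\omega+1)t$. Rybicki and Verbitsky \cite{RV} characterize the asynchronous solvability of convex simplex agreement by the connectivity of certain subcomplexes. Their tasks are colorless, with validity measured against all inputs, and inputs that already form a simplex must be preserved. The asynchronous half of Theorem~\ref{Thm:main}(4) is close in spirit to that work. It gives explicit values for rankings, with validity measured against the correct inputs only.

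\section{Conclusion}

On the full domain, cyclic profiles account for only a small part of the difficulty of distributed preference aggregation. Above the threshold, the number of unavoidable decisions is $\min\{n,m(2m/q)^{m-q}\}^{\Theta(1)}$, and two processes can be forced into almost opposite rankings when $m/q$ is large. Below the threshold, asynchrony alone forces exactly $\min\{m,t+1\}$ decisions.

Several gaps remain. We have not optimized the exponents $1/9$ and $8$, or the power of $Q$ in Lemma~\ref{Lem:squares}, and Corollary~\ref{Cor:all} covers only $n/t=(\log n)^{o(1)}$. For the Kendall tau metric above the threshold, the numbers of parts in our two Tur\'an bounds differ by a factor $O(\log^2(2m/q))$, and the upper bound is proved only for synchronous systems. Below the threshold, the leading constants of $\epsilon^*_\KT$ and $\epsilon^*_\SF$ in asynchronous systems are still unknown.

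\end{document}
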